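# Non-Expansive Policy Communication Is Linear from Five Actions On

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-Referenced Policy Optimization (PRPO) certifies its trust region for communicators that are non-expansive in total variation, and leaves the design of richer operators of this kind open. We close this design space for finite action sets with at least five actions. If such a communicator returns the common policy whenever all agents agree, then at every state it is a fixed stochastic matrix. No smoothness, symmetry or independence axiom is assumed. For a single state, or in the worst-state norm, five is the exact threshold: we construct nonlinear examples on two, three and four actions. For a single state we also prove stability. As long as either the number of agents or the number of actions is bounded, a unanimous rule on at least five actions whose Lipschitz constant is close to one is close to linear. This fails when both numbers grow.

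## 1 Introduction

In PRPO (Anonymous), agent $i$ regularizes its update toward a reference $C_i\pi^k$ built from the policies of its peers. The method's trust-region guarantee, Observation 1 of that paper, assumes that the communicator $C$ is $\gamma$-Lipschitz with $\gamma\le1$. If every agent stays within $\varepsilon$ of its reference, then

$$\|\pi^{k+1}-\pi^k\|_\infty\le\gamma\|\pi^k-\pi^{k-1}\|_\infty+2\varepsilon .$$

Stochastic matrices satisfy this hypothesis. The authors regard them as a first example in a much larger class. Their Appendix B.3 assembles operators from possibly nonlinear components, points to rules driven by similarity or reward, and proposes the design of further operators as a research direction.

We ask how far the guarantee reaches beyond matrices. We add one requirement, met by all four of their examples: a policy on which everyone agrees is left unchanged.

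**Contribution.** Under this requirement,

- we prove that on $d\ge5$ actions **every non-expansive rule is a fixed weighted average** (Theorem 1), and construct nonlinear rules for $d=2,3,4$;
- for $d\ge5$, we classify the non-expansive communicators on whole policies, in both the worst-state and the state-averaged norm (Theorem 2);
- for one state and $d\ge5$, we show that a rule far from linear must expand distances by a factor bounded away from one, uniformly in the vocabulary size or uniformly in the number of agents, though not in both (Theorem 3).

## 2 Related Work

**Opinion Pooling.** With at least three outcomes, the linear pool is the only unanimous rule under which the pooled probability of each event depends only on the reported probabilities of that event (Aczél and Wagner, 1980; McConway, 1981). *We derive this independence property from a metric inequality, and the threshold moves from three outcomes to five.*

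**Metric Geometry of Means.** A conical bicombing is a choice of geodesics $\sigma$ satisfying
$$\|\sigma(x,y,t)-\sigma(x',y',t)\|\le(1-t)\|x-x'\|+t\|y-y'\|.$$
On a whole normed space it must be linear (Gähler and Murphy, 1981). For finite-dimensional convex bodies, Basso and Miesch (2019) obtain linearity between nearby interior points, and global linearity under an additional consistency axiom. Without that axiom, global linearity fails on a half-plane (Basso, 2020). Kovalev (2024) studies Lipschitz means on general metric spaces. *Our hypothesis is weaker than the conical inequality, since it prescribes no weights, and our conclusion holds up to the boundary.* In particular, the total-variation simplex on $d\ge5$ points has exactly one conical bicombing.

**Aggregation in Learning.** Boudou et al. (2026) show that, in dimension at least two, only positively affine rules preserve the monotonicity of all convex gradients. Their hypothesis directly forces the output to move parallel to a change in one input. *Non-expansiveness gives no such pointwise constraint, as Example 1 shows, so a global argument is needed.*

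**Techniques.** We borrow three classical ideas: the mean-value property for the Cauchy–Riemann equations, the energy proof of finite propagation speed (Evans, 2010), and the Holmgren–John method of sweeping a domain by non-characteristic surfaces (John, 1949). The versions we need are proved below. Theorem 3 also uses a theorem of Kalton and Roberts (1983).

## 3 Method

### 3.1 Problem Setup

Let $\Delta$ be the simplex of distributions on the actions $\{1,\dots,d\}$, with vertices $e_a$. Let $V=\{v\in\mathbb R^d:\sum_av(a)=0\}$. For an event $A$, write $v(A)=\sum_{a\in A}v(a)$. The total-variation norm on $V$ is

$$\|v\|=\tfrac12\sum_a|v(a)|=\max_Av(A).$$

A *profile* is a tuple $x=(x_1,\dots,x_n)\in\Delta^n$. We put $\|x-y\|_\infty=\max_i\|x_i-y_i\|$ and $\bar z=(z,\dots,z)$.

**Definition 1.** A *pool* is a map $F:\Delta^n\to\Delta$. It is

- *unanimous* if $F(\bar z)=z$ for all $z\in\Delta$;
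- *$\gamma$-Lipschitz* if $\|F(x)-F(y)\|\le\gamma\|x-y\|_\infty$, and *non-expansive* if this holds with $\gamma=1$;
- *linear* if $F(x)=\sum_ic_ix_i$ for a fixed probability vector $c$.

With a single state, a uniform non-expansion in the sense of PRPO is an $n$-tuple of non-expansive pools.

### 3.2 Single-State Communicators

**Theorem 1.** *For $d\ge5$ and every $n$, each unanimous non-expansive pool is linear. This remains true if the pool may take signed values of total mass one. For $2\le d\le4$ and every $n\ge2$, there is a unanimous non-expansive pool that is not linear.*

The proof is in Appendix B, and the nonlinear pools are in Section 4.

*Remark 1.* For $\Delta$-valued pools, unanimity is needed only at the vertices. It then gives $1-F(\bar z)(a)=\|F(\bar z)-e_a\|\le1-z(a)$ for every $a$, so $F(\bar z)=z$.

*Remark 2.* Contractions toward an anchor $q$, such as a pretrained policy, are also covered. Let $d\ge5$ and $0<\gamma\le1$. If $F$ is $\gamma$-Lipschitz and $F(\bar z)=\gamma z+(1-\gamma)q$, then $(F-(1-\gamma)q)/\gamma$ is a linear pool.

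### 3.3 Policy Communicators

Let $\Pi=\Delta^{\mathcal S}$ be the set of policies on a state space $\mathcal S$. Trust regions are usually measured in one of two norms:

$$\|\pi-\pi'\|_{\max}=\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|,\qquad \|\pi-\pi'\|_\zeta=\sum_s\zeta(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|.$$

In the first, $\mathcal S$ is arbitrary. In the second, we take $\mathcal S$ finite and $\zeta$ a strictly positive distribution. A communicator may inspect all states when it computes its output at one state.

**Theorem 2.** *Let $d\ge5$, and let $C:\Pi^n\to\Pi^n$ fix every profile $(\pi,\dots,\pi)$. Then $C$ is a uniform non-expansion for $\|\cdot\|_{\max}$ if and only if*

$$(C_i\pi)(\cdot|s)=\sum_jc_{ij}(s)\,\pi_j(\cdot|s)\tag{1}$$

*for right-stochastic matrices $c(s)$ that do not depend on the policies. It is a uniform non-expansion for $\|\cdot\|_\zeta$ if and only if (1) holds with one matrix shared by all states.*

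### 3.4 Nearly Non-Expansive Communicators

Call two pools *$\varepsilon$-close* if their values are within $\varepsilon$ at every profile.

**Theorem 3.** *For every $m$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If $d\ge5$ and $\min(n,d)\le m$, then every unanimous $(1+\eta)$-Lipschitz pool is $\varepsilon$-close to a linear pool. For $\varepsilon<1$, no $\eta>0$ works for all $n$ and $d$.*

The positive statement is proved in Appendix C, and the negative one in Example 3.

## 4 Examples

*Example 1 (At most four actions).* It suffices to use two agents and ignore the rest. For $d=2$, take $F(x,y)(1)=\max(x(1),y(1))$. For $d=3$ and $d=4$, take $w=(-1,-1,2)$ and $w=(-1,-1,1,1)$ respectively, and set

$$F(x,y)=\frac{x+y}2+\frac14\big(x(1)+y(2)-1\big)_+\,w .$$

The bracket vanishes when $x=y$, so $F$ is unanimous. It is at most $\min(x(1),y(2))$, so $F$ takes values in $\Delta$. Since $F(e_1,e_2)(3)>0$, the pool is not linear.

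The map is continuous and has two affine pieces, one of which is the mean. On the other piece, $F(x,y)(A)$ is an affine form in $x$ and $y$. It is 1-Lipschitz if its $x$-coefficients and its $y$-coefficients lie in two intervals of total length one. The case $w(A)=0$ is that of the mean. Passing to complements leaves the events with $w(A)<0$:

- If $A\supseteq\{1,2\}$, all coefficients lie in $[0,\frac12]$.
- If $A=\{1\}$, those of $x$ lie in $[0,\frac14]$ and those of $y$ in $[-\frac14,\frac12]$. The case $A=\{2\}$ is symmetric.

Hence $F$ is non-expansive. Applied state by state, it also shows that the first part of Theorem 2 needs $d\ge5$.

*Example 2 (The norm matters).* In the Euclidean norm $|\cdot|$, rigidity fails for every $d\ge2$. Let $u$ be uniform, $g=\frac{x+y}2-u$ and $h=\frac{x-y}2$, so that $|g|,|h|\le1$. The pool $F=u+(1-|h|^2/4)g$ is unanimous and nonlinear. If $x$ and $y$ move at speed at most one, then $|\dot g|^2+|\dot h|^2\le1$. By Cauchy–Schwarz, $|\dot F|^2\le(1-|h|^2/4)^2+|h|^2/4\le1$.

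*Example 3 (Many agents and many actions).* Let $n\ge4$ and $d=n+1$. We use a one-sided version of the classical trimmed mean:

$$\phi(x)(a)=\frac{\sum_ix_i(a)-\max_ix_i(a)}{n-1},\qquad F(x)=\phi(x)+\Big(1-\sum_a\phi(x)(a)\Big)e_d .$$

Since $\phi$ is at most the mean in each coordinate, $F$ is a pool, and it is unanimous. Each $\phi(x)(a)$ is non-decreasing in $x_i(a)$ with slope at most $1/(n-1)$. So for $d\notin A$,

$$F(y)(A)-F(x)(A)\le\frac1{n-1}\sum_{i,a}(y_i(a)-x_i(a))_+\le\frac n{n-1}\|x-y\|_\infty .$$

Exchanging $x$ and $y$ and taking complements shows that $F$ is $\frac n{n-1}$-Lipschitz. Yet $F(e_1,\dots,e_n)=e_d$ is at distance one from the value of every linear pool.

*Example 4 (PRPO's adaptive rules).* Let $n\ge2$ and $d\ge5$, and consider the similarity-based rule on policies that are constant across states. If agent 1 plays $e_1$ and the others play $e_2$, its reference is $e_1$. In (1) this would force $c_{11}=1$. But its reference differs from $e_1$ when the others play uniformly.

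Next consider the reward-based rule, with each return given by a common positive, non-constant function of the policy. It is symmetric in the agents, so (1) would force equal weights. But it weights policies of different return unequally.

By Theorem 2, neither rule is non-expansive as a map of the policies. The matrix of a single round, once frozen, is non-expansive. Observation 1, however, compares the references of consecutive rounds, so its proof needs the bound for the rule itself.

## A Limitations and Future Work

First, we classify the operators covered by PRPO's sufficient condition. An expansive rule may still behave well on a particular training run. Second, we treat finite action sets and, apart from Remark 2, unanimous rules. Third, the constant in Theorem 3 comes from compactness and is not explicit. Finally, we do not determine whether five actions are necessary for the state-averaged norm with several states.

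## B On Communicators and Rigidity

Let $F$ be unanimous and non-expansive, possibly with signed values. We show that $F$ is linear near interior consensus profiles when $d\ge3$, and that linearity spreads to all profiles when $d\ge5$.

Let $\Omega$ be the relative interior of $\Delta^n$. Balls, gradients and integrals refer to the Euclidean structure of $V$ and $V^n$, with norm $|\cdot|$. By Rademacher's theorem, $F$ is differentiable almost everywhere in $\Omega$. Its derivative is a tuple of linear maps $J_i:V\to V$.

### B.1 Infinitesimal Scope

Let $\mathcal K$ be the closed convex cone of tuples $G=(G_1,\dots,G_n)$ of linear maps $V\to V$ such that

$$\sum_i\big[G_i(e_{a_i}-e_{b_i})\big](A)\le0\qquad\text{for all }A\text{ and all }a_i\in A,\ b_i\notin A.\tag{B.1}$$

For every linear pool $L$, we have $D(F-L)\in\mathcal K$ almost everywhere. Indeed, along the unit direction $(e_{a_i}-e_{b_i})_i$, the probability of $A$ grows at rate exactly one under $L$ and at rate at most one under $F$.

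Define the *defect* $\delta(G)=-\sum_i\operatorname{tr}G_i$. Write $G_i^\circ$ for the trace-free part of $G_i$.

**Lemma 1.** *Let $d\ge3$. There is $B=B(n,d)>0$ such that $|G_i^\circ|\le B\,\delta(G)$ for all $G\in\mathcal K$ and all $i$.*

*Proof.* Put $H=\sum_iG_i$. The projection of $e_a$ onto $V$ is $\frac1d\sum_b(e_a-e_b)$, so

$$\operatorname{tr}H=\frac1d\sum_{a\ne b}\big[H(e_a-e_b)\big](a).$$

Every term is non-positive by (B.1) with $A=\{a\}$. Thus $\delta(G)\ge0$.

Suppose $\delta(G)=0$. Then every term vanishes. For fixed $a$, the vectors $e_a-e_b$ span $V$, so $H=0$.

Take distinct actions $a,b,c$ and an agent $i$. Apply (B.1) with $A=\{c\}$, with $b_i=b$, and with $b_j=a$ for $j\ne i$. This gives

$$0\ge\big[H(e_c-e_a)\big](c)+\big[G_i(e_a-e_b)\big](c)=\big[G_i(e_a-e_b)\big](c).$$

Exchanging $a$ and $b$ gives equality. Hence every $e_a-e_b$ is an eigenvector of $G_i$. The identity $(e_a-e_b)+(e_b-e_c)=e_a-e_c$ forces the eigenvalues to agree. So $G$ lies in the subspace $\mathcal L=\{(\lambda_iI)_i:\sum_i\lambda_i=0\}$.

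Adding an element of $\mathcal L$ changes neither (B.1), nor $\delta$, nor the trace-free parts. We may therefore restrict to $\mathcal K\cap\mathcal L^\perp$. On the compact set of unit vectors in this cone, $\delta$ is positive. The bound follows by homogeneity. $\square$

### B.2 Local Scope

**Lemma 2.** *Let $d\ge3$. There is a linear pool $L$ that agrees with $F$ on a neighborhood of $\{\bar z:z\in\operatorname{int}\Delta\}$.*

*Proof.* Fix $z_0\in\operatorname{int}\Delta$ and a small $r>0$. For $|z-z_0|\le r$ and $0\le\rho\le r$, define

$$S(z,\rho)=\int\big(F(\bar z+\rho h)-z\big)\,dh\in V,$$

where $h$ ranges over the unit ball of $V^n$. The function $S$ is Lipschitz, and unanimity gives $S(z,0)=0$. For $\rho>0$, dominated convergence gives

$$\partial_\rho S=\sum_i\int J_ih_i\,dh,\qquad-\operatorname{div}_zS=\int\delta\,dh.\tag{B.2}$$

Here the $J_i$ are evaluated at $\bar z+\rho h$, and $\delta=d-1-\sum_i\operatorname{tr}J_i$. This is the defect of $D(F-L)$ for any linear pool $L$.

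We first remove the scalar parts of the $J_i$ from (B.2). By rotation invariance of the ball, every Lipschitz function $g$ satisfies $\int(h_\alpha\partial_\beta g-h_\beta\partial_\alpha g)\,dh=0$. Use orthonormal coordinates on $V$, take $\alpha,\beta$ in block $i$, and let $g$ be the $\beta$-th coordinate of $F(\bar z+\rho h)-z$. Summing over $\beta$ yields

$$\int\big((\operatorname{tr}J_i)h_i-J_i^{\top}h_i\big)\,dh=0 .$$

Write $J_i=\lambda_iI+J_i^\circ$. The identity becomes $(d-2)\int\lambda_ih_i\,dh=\int(J_i^\circ)^\top h_i\,dh$. Therefore

$$\partial_\rho S=\sum_i\int\Big(J_i^\circ+\frac{(J_i^\circ)^\top}{d-2}\Big)h_i\,dh .$$

By Lemma 1 and (B.2), there is a constant $B'\ge1$ with

$$|\partial_\rho S|\le-B'\operatorname{div}_zS.\tag{B.3}$$

Let $\psi(z,\rho)=(r-B'\rho-|z-z_0|)_+$ and $E(\rho)=\int\psi|S|\,dz$. The function $E$ is Lipschitz and $E(0)=0$. By (B.3) and integration by parts, for almost every $\rho$,

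$$E'(\rho)\le-B'\int_{\psi>0}|S|\,dz+B'\int\langle\nabla_z\psi,S\rangle\,dz\le0 .$$

Hence $S=0$ wherever $\psi>0$. Since $\delta\ge0$, (B.2) gives $\delta=0$ almost everywhere on a ball around $\bar z_0$. On that ball, $J_i=\lambda_iI$ almost everywhere by Lemma 1.

Given an agent $j$ and a coordinate $\alpha$, choose $\beta\ne\alpha$. In the sense of distributions,

$$\partial_{j,\alpha}\lambda_i=\partial_{j,\alpha}\partial_{i,\beta}F_\beta=\partial_{i,\beta}\partial_{j,\alpha}F_\beta=0 .$$

So the $\lambda_i$ are constants and $F$ is affine on the ball. Unanimity gives $F(x)=\sum_i\lambda_ix_i$ with $\sum_i\lambda_i=1$. Non-expansiveness gives $\sum_i|\lambda_i|\le1$, so the weights are non-negative. They are locally constant in $z_0$, hence constant on the connected set $\operatorname{int}\Delta$. $\square$

### B.3 Global Scope

Let $L$ be as in Lemma 2. Put $R=F-L$, and let $Z$ be the closure of $\{R\ne0\}$. We first restrict the directions from which a ball can touch $Z$.

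**Lemma 3.** *Let $d\ge3$. Suppose a closed ball in $\Omega$, with center $y$ and positive radius, meets $Z$ only at a point $x^*$ of its boundary. Put $\nu=x^*-y\in V^n$. Then there is $w\in V\setminus\{0\}$ such that*

$$w(A)<0\quad\Longrightarrow\quad\sum_i\min_{a\in A}\nu_i(a)\ge\sum_i\max_{b\notin A}\nu_i(b).\tag{B.4}$$

*Proof.* For $t$ slightly larger than $|\nu|$, let $U_t$ be the ball of radius $t$ around $y$. Define

$$\psi_t(x)=\tfrac12\big(t^2-|x-y|^2\big)_+,\qquad m_t=\int_{U_t}|R|,\qquad G^t=\int\psi_t\,DR .$$

Then $m_t>0$ because $x^*\in Z$, and $G^t\in\mathcal K$. Integration by parts gives

$$G_i^t=\int_{U_t}R(x)\,(x_i-y_i)^\top dx .$$

As $t\downarrow|\nu|$, the sets $Z\cap U_t$ shrink to $x^*$. Choose a sequence along which $m_t^{-1}\int_{U_t}R$ converges to some $w\in V$. Then $G^t/m_t\to(w\nu_i^\top)_i$, so this tuple lies in $\mathcal K$. For it, (B.1) reads $w(A)\sum_i(\nu_i(a_i)-\nu_i(b_i))\le0$, which gives (B.4).

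It remains to exclude $w=0$. Fix $i$ with $\nu_i\ne0$. Call an action $c$ *good* if there are $a,b\ne c$ with $\kappa:=\nu_i(a)-\nu_i(b)>0$. At most one action fails to be good. Otherwise $\nu_i$ would be constant, since $d\ge3$, and hence zero.

For a good $c$, let $\xi\in V^n$ equal $e_a-e_b$ in block $i$ and zero elsewhere. Write $R_c(x)=R(x)(c)$. The scalar part of the $i$-th block of $DR$ does not contribute to $\partial_\xi R_c$. Lemma 1 therefore gives $|\partial_\xi R_c|\le2B\,\delta(DR)$. For $t$ close to $|\nu|$, we have $\langle x-y,\xi\rangle\ge\kappa/2$ on $Z\cap U_t$. Thus

$$\frac\kappa2\int_{U_t}|R_c|\le\int_{U_t}|R_c|\,\langle x-y,\xi\rangle=\int\psi_t\,\partial_\xi|R_c|\le2B\,\delta(G^t).$$

The one possible remaining coordinate is controlled by $\sum_cR_c=0$. So $\delta(G^t/m_t)$ stays bounded away from zero, and $w\ne0$. $\square$

The next lemma is the only step that needs five actions.

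**Lemma 4.** *Let $d\ge5$. If (B.4) holds for some $w\in V\setminus\{0\}$, then a single action maximizes all of $\nu_1,\dots,\nu_n$.*

*Proof.* Relabel the actions so that $w(1)\le\dots\le w(d)$. Then $w(1)<0$. If $w(1)+w(3)\ge0$, then $w(2)+w(4)\ge0$ and $w(5),\dots,w(d)>0$, contradicting $w\in V$. Hence

$$w(\{1,2\})\le w(\{1,3\})<0 .$$

Put $N=\sum_i\nu_i$ and apply (B.4) to these two events:

$$\begin{aligned}N(2)&\ge\sum_i\min\{\nu_i(1),\nu_i(2)\}\ge\sum_i\max_{b\ne1,2}\nu_i(b)\ge N(3),\\ N(3)&\ge\sum_i\min\{\nu_i(1),\nu_i(3)\}\ge\sum_i\max_{b\ne1,3}\nu_i(b)\ge N(2).\end{aligned}$$

All six inequalities are therefore equalities. The outer ones in each line hold term by term. So for every $i$ we have $\nu_i(2)\le\nu_i(1)$ and $\max_{b\ge3}\nu_i(b)=\nu_i(3)\le\nu_i(1)$. $\square$

*Proof of Theorem 1.* Let $d\ge5$ and suppose $R(p)\ne0$ for some $p\in\Omega$. We construct a touching ball whose direction contradicts Lemma 4.

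Choose $0<\theta<1/d$ so that the smaller simplex $Q=\{z\in\Delta:\min_az(a)\ge\theta\}$ contains every $p_i$. By Lemma 2 and compactness, there is $\rho>0$ such that

- the closed $\rho$-neighborhood of $Q^n$ lies in $\Omega$;
- $|x-\bar z|>\rho$ for all $x\in Z$ and $z\in Q$.

Let $(x^*,t^*,z^*)$ minimize

$$\Theta(x,t,z)=|x-tp-(1-t)\bar z|^2+\rho^2t$$

over the compact set $Z\times[0,1]\times Q$. The choice $x=p$, $t=1$ shows that the minimum is at most $\rho^2$. Hence $t^*>0$. Put

$$y=t^*p+(1-t^*)\bar z^*\in Q^n,\qquad\nu=x^*-y,$$

so that $|\nu|\le\rho$.

If $t^*<1$, first-order optimality in $z$ shows that $z^*$ maximizes $\langle\nu,\bar z\rangle$ over $Q$. If $t^*=1$, then $\Theta$ does not depend on $z$, and we choose $z^*$ to be such a maximizer. Since $t^*>0$, optimality in $t$ gives $-2\langle\nu,p-\bar z^*\rangle+\rho^2\le0$. Thus

$$\langle\nu,p\rangle>\max_{z\in Q}\langle\nu,\bar z\rangle.\tag{B.5}$$

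In particular, $\nu\ne0$.

The point $x^*$ is a nearest point of $Z$ to $y$. So the closed ball with center $y+\nu/2$ and radius $|\nu|/2$ lies in $\Omega$ and meets $Z$ only at $x^*$. By Lemmas 3 and 4, one action maximizes every $\nu_i$. The corresponding vertex $q$ of $Q$ then maximizes every $\langle\nu_i,\cdot\rangle$ over $Q$. This gives $\langle\nu,p\rangle\le\langle\nu,\bar q\rangle$, contradicting (B.5).

So $F=L$ on $\Omega$, and by continuity on $\Delta^n$. Example 1 covers $d\le4$. $\square$

### B.4 Several States

*Proof of Theorem 2.* In both norms, the stated operators are non-expansive by the triangle inequality. For the converses, fix a component $C_i$. Given a state $s$, write $F(x;y)$ for its output at $s$ when the agents report $x\in\Delta^n$ at $s$ and $y$ at the other states.

**Worst-state norm.** Join a unanimous $y^0$ to an arbitrary $y^1$ by the segment $y^t$. Points of this segment satisfy $\|y^t-y^{t'}\|_\infty\le|t-t'|$. Suppose $F(\cdot\,;y^t)$ is unanimous for some $t\le\frac12$, as it is for $t=0$. Add two auxiliary agents and define

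$$\widetilde F(x,x',x'')=F\big(x;\,y^{\,t+\|x'-x''\|/2}\big).$$

This is a unanimous non-expansive pool of $n+2$ agents, so it is linear by Theorem 1. When $x'=x''$, it does not depend on their common value. The two auxiliary weights therefore sum to zero, so both vanish. Taking $x'=e_1$ and $x''=e_2$ shows that $F(\cdot\,;y^{t+1/2})$ and $F(\cdot\,;y^t)$ are the same linear pool. Applying this with $t=0$ and then $t=\frac12$ proves (1).

**State-averaged norm.** We first claim that if $F(\cdot\,;y)$ is unanimous, then the outputs at states other than $s$ do not depend on $x$.

By Theorem 1, $F(\cdot\,;y)$ is linear. From $x\in\Omega$, move each agent $j$ by $\tau(e_a-e_{b_j})$, where $b_j\ne a$ and $\tau$ is small. The input moves by $\zeta(s)|\tau|$. The output at $s$ alone contributes the same amount, so the other outputs stay fixed. These directions span $V^n$, since their differences include every $e_b-e_{b'}$ in a single block. The claim follows on $\Omega$, and by continuity on $\Delta^n$.

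Next, at any state where the agents agree, the output is their common report. We use induction on the number of states with disagreement, the base case being unanimity. For the inductive step, pick a state $s$ with disagreement. The induction hypothesis makes $F(\cdot\,;y)$ unanimous. By the claim, we can remove the disagreement at $s$ without changing the other outputs, and the hypothesis applies again.

The claim therefore applies to every $s$ and $y$. Each output depends only on the reports at its own state, and (1) follows.

Finally, let $s_j$ maximize $c_{ij}(s)$. Starting from uniform policies, move each agent $j$ only at $s_j$, by $\tau(e_1-e_2)/\zeta(s_j)$. Non-expansiveness gives $\sum_j\max_sc_{ij}(s)\le1$. Each row sums to one, so $c_{ij}(s)$ does not depend on $s$. $\square$

## C Stability

We use the following result.

**Lemma 5** (Kalton and Roberts, 1983). *Let $\omega$ be a real function on the subsets of a finite set, with $\omega(\emptyset)=0$. Suppose $|\omega(T\cup T')-\omega(T)-\omega(T')|\le\tau$ for all disjoint $T,T'$. Then some additive set function $c$ satisfies $|\omega(T)-c(T)|\le45\tau$ for all $T$.*

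*Proof of Theorem 3.* Throughout we take $\eta\le1$. For a set $T$ of agents, let $\omega(T)$ be the probability that $F$ gives to action 1 when the agents in $T$ report $e_1$ and the others report $e_2$.

**Both $n$ and $d$ bounded.** Fix $n$ and $d\ge5$. By Arzelà–Ascoli, a sequence of counterexamples with $\eta\to0$ would have a uniformly convergent subsequence. Its limit would be unanimous, non-expansive and nonlinear, contradicting Theorem 1. Taking a minimum covers any finite set of pairs $(n,d)$. We reduce the other two cases to this one.

**The case $n\le m$.** Put $\tau=\varepsilon/(2m+2)$ and $q=\lceil m/\tau\rceil$. Choose $\eta$ so that the bounded case holds with accuracy $\tau$ for at most $m$ agents and between $5$ and $5+2(q+1)^m$ actions.

Fix a profile $x$ and an event $A$, and put $\sigma=\sum_ix_i$. Partition the actions into cells. Actions $1,\dots,5$ are singletons. The others are grouped by membership in $A$ and by the vector $(\lfloor qx_i(a)/\sigma(a)\rfloor)_i$, with $0/0=0$.

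Let $P$ sum mass within each cell. Let $E$ spread the mass of each cell in proportion to $\sigma$, or uniformly if $\sigma$ vanishes on that cell. Both maps are non-expansive, and $PE$ is the identity. Also $|x_i(a)-(EPx_i)(a)|\le\sigma(a)/q$, so $\|x_i-EPx_i\|\le\tau/2$.

The pool $y\mapsto PF(Ey_1,\dots,Ey_n)$ on the cells is unanimous and $(1+\eta)$-Lipschitz. It is therefore $\tau$-close to a linear pool, with weights $c^{x,A}$. As $A$ is a union of cells,

$$\Big|F(x)(A)-\sum_ic_i^{x,A}x_i(A)\Big|\le(1+\eta)\frac\tau2+\tau\le2\tau .$$

Actions 1 and 2 are singleton cells, so $|c_i^{x,A}-\omega(\{i\})|\le\tau$. Any two of these weight vectors thus differ by at most $2\tau$ in each coordinate. Fixing one of them gives error at most $(2m+2)\tau=\varepsilon$ for all $x$ and $A$.

**The case $d\le m$.** Choose $r\ge3$ so that every simplex on at most $m$ actions has an $\varepsilon/4$-net of size at most $r$. Fix $0<\tau<1/135$ with $407r\tau\le\varepsilon/4$. Choose $\eta$ so that the bounded case holds with accuracy $\tau$ for at most $r$ agents and between $5$ and $m$ actions.

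Partition the agents into at most $r$ groups, and let each group make one common report. The resulting pool is $\tau$-close to a linear pool. The total weight that this linear pool gives to any union $T$ of groups is within $\tau$ of $\omega(T)$.

Partitions into at most three groups show that $\omega$ is additive up to $3\tau$. Lemma 5 gives $c\in\mathbb R^n$ with $|\omega(T)-c(T)|\le135\tau$ for all $T$. Since $0\le\omega\le1$ and $\omega(\{1,\dots,n\})=1$, the negative part of $c$ has mass at most $135\tau$. Its positive part has mass within $135\tau$ of one. Replacing $c$ by its normalized positive part gives a probability vector with $|\omega(T)-c(T)|\le405\tau$.

Given $x$, round each report to the net to obtain $x'$, and group the agents by their rounded report. Then

$$\Big\|F(x')-\sum_ic_ix_i'\Big\|\le\tau+406r\tau\le\varepsilon/4 .$$

Undoing the rounding costs at most $(2+\eta)\varepsilon/4\le3\varepsilon/4$. Hence $F$ is $\varepsilon$-close to the linear pool with weights $c$. $\square$
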